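\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Bw}{{\bm w}}
\newcommand{\Bx}{{\bm x}}
\newcommand{\Bv}{{\bm v}}
\newcommand{\Bzeta}{{\bm\zeta}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\nf}{\|f\|_{\mathcal F}}

\title{A short proof of the optimization and generalization bounds for
two-layer physics-informed neural networks without over-parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns stochastic gradient descent (SGD) for two-layer
physics-informed neural networks. A theorem of Zeng and Gu bounds the average
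training loss by $O(\epsilon)$ under a width condition that does not involve
the number of samples. We prove it in a few lines, by showing that its
hypotheses keep the target of size $O(\sqrt\epsilon)$ and the network of size
$O(\epsilon)$. The resulting bound is deterministic and holds at every point
and every iterate. It therefore also gives their generalization theorem, for
any sample size. In addition, we prove the boundedness of the iterates, which
they assume, and show by an example that the smallness of the target cannot
be dispensed with.
\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) solve a partial differential
equation by minimizing its squared residual at sampled points
\citep{Raissi2019}. This minimization is nonconvex, so it is natural to ask
how wide a network must be for gradient methods to reach a small loss.

Many answers rest on the positivity of a Gram matrix, and the width they
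require depends on the training set. This approach was developed for
regression by \citet{Du2019} and for PINNs by \citet{Luo2020} and
\citet{Gao2023}. Recent extensions treat general linear constraints
\citep{Lyu2026} and stochastic Adam \citep{Gao2026}. A second approach
restricts the target function instead, as in \citet{Allen2019}. For PINNs,
\citet{Niessen2025} obtain bounds of this kind for projected gradient descent
with smooth activations.

\citet{Zeng2025} take the second approach for unprojected SGD and the
$\mathrm{ReLU}^3$ activation. Their main result (Theorem 3.4) bounds the
average training loss by $O(\epsilon)$, and their Theorem 4.2 does the same
for the expected loss. The proof approximates the target by random features,
compares the PINN and its loss gradient with those of a linear pseudo
network, and applies a convex regret estimate. Rademacher complexity then
gives generalization. We know of no other proof of these two theorems.

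\subsection{Our contributions}
Firstly, we prove both theorems, for their whole range of parameters, without
any of these tools (Theorems \ref{thm:main} and \ref{thm:gen}). The width
condition forces the target to be $O(\sqrt\epsilon)$, and the limit on the
number of iterations keeps the network $O(\epsilon)$. Hence the squared
residual is $O(\epsilon)$ everywhere, from initialization onward. The size
and displacement estimates that we need are elementary and are proved below.
Versions of them occur as intermediate steps in the proof of Theorem 3.3 of
\citet{Zeng2025}. Our observation is that they already imply the conclusion.

Secondly, we add two complements, on which the short proof does not depend.
Zeng and Gu assume that the iterates stay bounded and leave the justification
open; Theorem \ref{thm:bounded} supplies it. One may also ask whether a finer
argument would give arbitrary accuracy for every \emph{fixed} target in their
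class. Proposition \ref{prop:example} shows that this is false for their
model.

\subsection{Organization of the paper}
Section 2 fixes the setting. Section 3 proves the optimization theorem and
then removes the boundedness assumption. Section 4 deduces the generalization
theorem. Section 5 gives the example, and Section 6 concludes.

\section{Preliminaries}
The model, the algorithm and the target class are those of \citet{Zeng2025}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator,
and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ depend only on the
quantities named in the statement being proved. They never depend on the
target, the accuracy, the width, the sample size or the number of iterations.

\subsection{Problem and PINN model}
Let $\Gamma$ be the closed unit ball of $\mathbb R^d$. The solution of
$\Delta u=f$ in $\Gamma$, $u=0$ on $\partial\Gamma$, is approximated by
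\begin{equation}\label{eq:phi}
\phi(\Bx;W)=(\|\Bx\|^2-1)\sum_{i=1}^m a_i\max(0,z_i)^3,
\qquad z_i:=\Bw_i^\top\Bx+b_i,
\end{equation}
where $W=[\Bw_1~\dots~\Bw_m]$. The PINN is $\psi:=\Delta\phi$, that is,
\begin{equation}\label{eq:psi}
\psi(\Bx;W)=\sum_{i=1}^m a_i\Big(2dz_i^3+12(\Bw_i^\top\Bx)z_i^2
+6(\|\Bx\|^2-1)\|\Bw_i\|^2z_i\Big)\mathbb I_{z_i\ge0}.
\end{equation}
The loss at a point is $\mathcal L(\Bx;W):=|\psi(\Bx;W)-f(\Bx)|^2$. The
training points $X=\{\Bx_n\}_{n=1}^N$ are drawn independently from a
distribution $\mathcal D$ on $\Gamma$, and the training loss is
$\mathcal L_X(W):=\frac1N\sum_{n=1}^N\mathcal L(\Bx_n;W)$.

\subsection{Stochastic gradient descent}
Fix $\alpha,\beta\ge0$. The triples $(a_i,\Bw_i^{(0)},b_i)$ are drawn
independently and uniformly from
\[
\Lambda:=[-m^{-\alpha},m^{-\alpha}]\times[-m^{-\beta},m^{-\beta}]^d
\times[-m^{-\beta},m^{-\beta}].
\]
Only the $\Bw_i$ are trained. For $t=0,\dots,T-1$, SGD picks $\Bx^{(t)}$
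uniformly from $X$ and sets
\begin{equation}\label{eq:sgd}
\Bw_i^{(t+1)}=\Bw_i^{(t)}
-2\eta\big(\psi(\Bx^{(t)};W^{(t)})-f(\Bx^{(t)})\big)
\nabla_{\Bw_i}\psi(\Bx^{(t)};W^{(t)}).
\end{equation}
Here, with the convention of Zeng and Gu at $z_i=0$,
\begin{multline}\label{eq:grad}
\nabla_{\Bw_i}\psi=a_i\Big((6d+12)z_i^2\,\Bx+24(\Bw_i^\top\Bx)z_i\,\Bx\\
+6(\|\Bx\|^2-1)\big(\|\Bw_i\|^2\Bx+2z_i\Bw_i\big)\Big)\mathbb I_{z_i\ge0}.
\end{multline}
Their analysis has a standing assumption, stated at the start of their
Section 3: for some constant $K$,
\begin{equation}\label{eq:K}
\|\Bw_i^{(t)}\|\le K,\quad|\psi(\Bx;W^{(t)})|\le K
\qquad\text{for all }i\in[m],\ t\in[T],\ \Bx\in\Gamma.
\end{equation}

\subsection{Classes of functions}
For $\theta=(a,\Bw,b)\in\Lambda$ and $z=\Bw^\top\Bx+b$, let
\begin{equation}\label{eq:zeta}
\Bzeta(\Bx;\theta):=a\Big(2dz^2+12(\Bw^\top\Bx)z
+6(\|\Bx\|^2-1)\|\Bw\|^2\Big)\Bx\,\mathbb I_{z\ge0}.
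\end{equation}
The class $\mathcal F$ consists of the functions on $\Gamma$ of the form
\begin{equation}\label{eq:F}
f(\Bx)=\frac1{|\Lambda|}\int_\Lambda
\Bv(\theta)^\top\Bzeta(\Bx;\theta)\,{\rm d}\theta,
\qquad\Bv:\Lambda\to\mathbb R^d,
\end{equation}
and $\nf$ is the infimum of $\sup_\theta\|\Bv(\theta)\|$ over all such
representations. (The coefficient function of Zeng and Gu is
$\Bv/|\Lambda|$; the norm is the same.)

\section{Optimization Analysis}
We first bound the sizes of $\psi$, its gradient and $f$. The main theorem
follows by adding up the lengths of the SGD steps.

\subsection{Size of the learner and the target}
\begin{lemma}\label{lem:size}
Let $\Bx\in\Gamma$ and $f\in\mathcal F$. If $|a_i|\le m^{-\alpha}$ and
$\|\Bw_i\|+|b_i|\le r$ for all $i\in[m]$, then
\begin{enumerate}
\item[(a)] $|\psi(\Bx;W)|\le(2d+18)\,m^{1-\alpha}r^3$;
\item[(b)] $\|\nabla_{\Bw_i}\psi(\Bx;W)\|\le(6d+54)\,m^{-\alpha}r^2$;
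\item[(c)] $|f(\Bx)|\le(2d+18)(\sqrt d+1)^2\,m^{-\alpha-2\beta}\nf$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of $|z_i|$, $|\Bw_i^\top\Bx|$ and $\|\Bw_i\|$ is at most $r$, while
$\|\Bx\|$ and $1-\|\Bx\|^2$ lie in $[0,1]$. Adding the coefficients in
\eqref{eq:psi} and \eqref{eq:grad} gives (a) and (b). In the same way,
\eqref{eq:zeta} gives $\|\Bzeta\|\le(2d+18)m^{-\alpha}(\|\Bw\|+|b|)^2$.
Since $\|\Bw\|+|b|\le(\sqrt d+1)m^{-\beta}$ on $\Lambda$, (c) follows from
\eqref{eq:F}.
\end{proof}

\subsection{Main result of optimization}
For $\epsilon,\delta\in(0,1]$ and $\alpha+3\beta>1$, the thresholds in
Theorem 3.4 of \citet{Zeng2025} are
\begin{multline*}
M=\max\Bigg\{
\bigg(\frac{\big(2C_d\nf(1+\sqrt{2\log(1/\delta)})\big)^2}{\epsilon}
\bigg)^{\frac1{2\alpha+4\beta+1}},\
\Big(\frac{C_d'}{\epsilon}\Big)^{\frac1{\alpha+3\beta-1}},\\
\Big(\frac{\nf}{\epsilon}\Big)^{\frac1{2\alpha+5\beta-1}},\
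\Big(\frac{\nf^2}{\epsilon}\Big)^{\frac1{2\alpha+4\beta}}\Bigg\}
\end{multline*}
and
\begin{multline*}
T_0=C_f\min\Bigg\{
\frac{m^{\frac{1+3\alpha+\beta}2}}{\epsilon^{3/4}},\
\frac{m^{\frac{1+5\alpha+3\beta}3}}{\epsilon^{2/3}},\
\frac{m^{\frac{2+4\alpha}3}}{\epsilon^{2/3}},\
\frac{m^{2\alpha+2\beta}}{\epsilon^{1/2}},\\
\frac{m^{-1+3\alpha+5\beta}}{\epsilon},\
\frac{m^{\frac{2+5\alpha+2\beta}3}}{\epsilon^{2/3}},\
\frac{m^{\frac{1+4\alpha+3\beta}2}}{\epsilon^{1/2}},\
\frac{m^{1+2\alpha+\beta}}{\epsilon^{1/2}}\Bigg\}.
\end{multline*}
Here $C_f^{-1}=(\nf+1)^2\max\{\nf,1\}$, and $C_d,C_d'\ge1$ are explicit
constants depending on $d$, whose values we do not need. We use only the
second and fourth entries of $M$ and the third entry of $T_0$. If $m\ge M$
and $T\le T_0$, these give, respectively,
\begin{align}
m^{1-\alpha-3\beta}&\le\epsilon,\label{eq:H1}\\
m^{-\alpha-2\beta}\nf&\le\sqrt\epsilon,\label{eq:H2}\\
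(1+\nf)\,T&\le m^{(2+4\alpha)/3}\epsilon^{-2/3}.\label{eq:H3}
\end{align}

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F$, $\alpha+3\beta>1$, $\epsilon\in(0,1]$ and $\kappa>0$.
Suppose that $m\ge M$ and $1\le T\le T_0$, or merely that
\eqref{eq:H1}--\eqref{eq:H3} hold. Let $0<\eta\le\kappa\epsilon/m$ and
assume \eqref{eq:K}. Then, for every initialization, training set and
sequence of SGD samples,
\begin{equation}\label{eq:uniform}
\max_{0\le t\le T}\ \sup_{\Bx\in\Gamma}\mathcal L(\Bx;W^{(t)})\le C\epsilon,
\end{equation}
where $C$ depends only on $d$, $\kappa$ and $K$. In particular, for every
initialization,
\begin{equation}\label{eq:train}
\mE_X\mE_{sgd}\bigg[\frac1T\sum_{t=0}^{T-1}\mathcal L_X(W^{(t)})\bigg]
\le C\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:size}(c) and \eqref{eq:H2}, $|f|=O(\sqrt\epsilon)$ on
$\Gamma$. Put
\[
\rho:=(\epsilon m^{\alpha-1})^{1/3},\qquad
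r_t:=\max_{i\in[m]}\big(\|\Bw_i^{(t)}\|+|b_i|\big).
\]
Inequality \eqref{eq:H1} says that $m^{-\beta}\le\rho$, so
$r_0\le(\sqrt d+1)\min\{1,\rho\}$. By Lemma \ref{lem:size}(a), the bounds
\eqref{eq:K} thus hold at $t=0$ too, with a constant depending on $d$.

In \eqref{eq:sgd}, the residual $\psi-f$ is therefore $O(1)$, and the
gradient is $O(m^{-\alpha})$ by Lemma \ref{lem:size}(b) with $r=O(1)$.
Summing the steps and using \eqref{eq:H3}, we obtain for all $t\le T$
\[
r_t\le r_0+O(\eta Tm^{-\alpha})
\le r_0+O\big(\epsilon m^{-1-\alpha}\cdot
m^{(2+4\alpha)/3}\epsilon^{-2/3}\big)=O(\rho).
\]
Lemma \ref{lem:size}(a) now gives
$|\psi(\Bx;W^{(t)})|=O(m^{1-\alpha}\rho^3)=O(\epsilon)$. Hence
$|\psi-f|^2\le2\psi^2+2f^2=O(\epsilon)$, which is \eqref{eq:uniform}.
Averaging gives \eqref{eq:train}.
\end{proof}

This proves Theorem 3.4 of \citet{Zeng2025}, which asserts \eqref{eq:train}
with probability at least $1-\delta$ when \eqref{eq:K} holds, $m\ge M$,
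$\nf^2/\epsilon^2\le T\le T_0$ and $\eta=\Theta(\epsilon/m)$. The lower
bounds on $T$ and $\eta$ are not needed, and there is no exceptional event.

\subsection{Boundedness of the iterates}
Next, we show that the standing assumption follows from the other hypotheses.
The proof is the usual induction that keeps each neuron near its initial
value, as in \citet{Du2019}.

\begin{theorem}\label{thm:bounded}
Assume the hypotheses of Theorem \ref{thm:main} other than \eqref{eq:K}.
Then \eqref{eq:K} holds with $K$ depending only on $d,\kappa,\alpha,\beta$.
Moreover, there is $c_d>0$ such that $K$ can be taken to depend only on $d$
whenever $\eta\le c_d/m$.
\end{theorem}
\begin{proof}
Let $q:=m^{1-\alpha-3\beta}$, so that $q\le\epsilon\le1$. Fix $t\le T$ and
suppose that $r_s\le(\sqrt d+2)m^{-\beta}$ for all $s<t$. At these steps,
Lemma \ref{lem:size} gives
\[
|\psi-f|=O\big((1+\nf)m^{1-\alpha-2\beta}\big),\qquad
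\|\nabla_{\Bw_i}\psi\|=O(m^{-\alpha-2\beta}),
\]
with constants depending only on $d$. By \eqref{eq:sgd} and \eqref{eq:H3},
for some $C_1=C_1(d)$,
\[
r_t-r_0\le C_1\eta T(1+\nf)m^{1-2\alpha-4\beta}\le\lambda m^{-2\beta},
\qquad\lambda:=C_1\eta m\,(q/\epsilon)^{2/3}.
\]
If $\lambda\le1$, then $r_t\le(\sqrt d+2)m^{-\beta}$, and by induction this
holds for all $t\le T$. Lemma \ref{lem:size}(a) gives $|\psi|=O(q)$, so
\eqref{eq:K} holds with $K=K(d)$. This case includes $\eta\le c_d/m$ with
$c_d:=1/C_1$.

If $\lambda>1$, then $\eta m\le\kappa\epsilon$ yields
$\epsilon\ge q>(C_1\kappa)^{-3/2}$. Since $\alpha+3\beta>1$, this bounds $m$
in terms of $d,\kappa,\alpha,\beta$, and then \eqref{eq:H3} bounds $T$. By
Lemma \ref{lem:size} and \eqref{eq:H2}, each step satisfies
$r_{t+1}\le r_t+C_2\kappa(1+r_t^3)r_t^2$ with $C_2=C_2(d)$. A bounded number
of such steps from $r_0\le\sqrt d+1$ leaves $r_t$, and hence $|\psi|$,
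bounded in terms of $d,\kappa,\alpha,\beta$.
\end{proof}

\section{Generalization Analysis}
Because \eqref{eq:uniform} holds on all of $\Gamma$, the expected loss needs
no separate estimate.

\begin{theorem}\label{thm:gen}
Under the hypotheses of Theorem \ref{thm:main}, for every $N\ge1$ and every
initialization,
\[
\mE_X\mE_{sgd}\bigg[\frac1T\sum_{t=0}^{T-1}
\mE_{\Bx\sim\mathcal D}\,\mathcal L(\Bx;W^{(t)})\bigg]\le C\epsilon.
\]
\end{theorem}
\begin{proof}
Integrate the pointwise bound \eqref{eq:uniform} against $\mathcal D$ and
average.
\end{proof}

This contains Theorem 4.2 of \citet{Zeng2025}, which asserts the same bound
with probability at least $1-2\delta$ for $N$ above a threshold.

\section{An Example with a Fixed Target}
The norm $\nf$ depends on $m$ through $\Lambda$. Let $\|f\|_*$ be its value
at $m=1$. Since $\Bzeta$ is linear in $a$ and positively homogeneous of
degree two in $(\Bw,b)$, rescaling $\Lambda$ in \eqref{eq:F} shows that the
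set $\mathcal F$ does not depend on $m$ and that
\[
\nf=m^{\alpha+2\beta}\|f\|_*.
\]
Thus the fourth entry of $M$ imposes exactly the condition
$\|f\|_*^2\le\epsilon$, which no increase of the width can relax. Some such
restriction is necessary, as the test problem in Section 5 of
\citet{Zeng2025} shows.

\begin{proposition}\label{prop:example}
Let $d=3$, let $\mathcal D$ be uniform on $\Gamma$, and let
$f(\Bx)=\|\Bx\|^2$. Then $f\in\mathcal F$ and $\|f\|_*<\infty$. If
$m^{\alpha+3\beta-1}\ge60$, then for every initialization and every $W$,
\begin{equation}\label{eq:lower}
\mE_{\Bx\sim\mathcal D}\,\mathcal L(\Bx;W)\ge\frac1{100}.
\end{equation}
If also $N\ge2T$, the left side of \eqref{eq:train} is at least $1/200$,
whatever the learning rate.
\end{proposition}
\begin{proof}
In \eqref{eq:F} with $m=1$, take
$\Bv(\theta)=a\Bw\,\mathbb I_{\|\Bw\|\le1/2\le b}$. On this set $z\ge0$ for
all $\Bx\in\Gamma$, and the part of $\Bv^\top\Bzeta$ that is even in $\Bw$
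is $(4d+12)a^2b(\Bw^\top\Bx)^2$. The odd part integrates to zero, and the
even part integrates to a positive multiple of $\|\Bx\|^2$. This proves the
first claim.

The exact solution is $u=(\|\Bx\|^4-1)/20$. The value
$\phi(0;W)=-\sum_ia_i\max(0,b_i)^3$ does not depend on $W$, and its modulus
is at most $m^{1-\alpha-3\beta}\le1/60$. So $e:=\phi-u$ satisfies
$e(0)\ge1/30$. Since $e\in C^2(\Gamma)$ vanishes on $\partial\Gamma$,
Green's representation formula for the ball
\citep[Section 2.2.4]{Evans2010} gives
\[
e(0)=-\frac1{4\pi}\int_\Gamma\big(\|\Bx\|^{-1}-1\big)\Delta e\,{\rm d}\Bx
=-\frac13\,\mE_{\Bx\sim\mathcal D}
\Big[\big(\|\Bx\|^{-1}-1\big)(\psi-f)\Big].
\]
As $\mE_{\Bx\sim\mathcal D}(\|\Bx\|^{-1}-1)^2=3\int_0^1(1-s)^2\,{\rm d}s=1$,
the Cauchy--Schwarz inequality yields
$\mE_{\Bx\sim\mathcal D}\,\mathcal L(\Bx;W)\ge9e(0)^2\ge1/100$.

Finally, condition on the initialization and on the indices selected by SGD.
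At least $N-T\ge N/2$ indices $n$ are never selected. For each of them,
$\Bx_n$ is independent of all the iterates, so \eqref{eq:lower} gives
$\mE_X\mathcal L(\Bx_n;W^{(t)})\ge1/100$ for all $t\le T$. The remaining
terms of $\mathcal L_X$ are nonnegative, and the last claim follows.
\end{proof}

\begin{remark}
The proposition concerns the algorithm analyzed by Zeng and Gu, in which
$a_i$ and $b_i$ are frozen. Their Table 1 reports expected losses below
$1/100$ for $m=10^4$ and $(\alpha,\beta)=(0,1/2)$, which \eqref{eq:lower}
excludes for that algorithm. We have not seen the implementation. The
proposition does not apply if $a_i$ or $b_i$ is also trained.
\end{remark}

\section{Conclusion}
The optimization and generalization theorems of Zeng and Gu follow from
three size estimates and the triangle inequality. They hold pointwise, for
every iterate and every sample size, and their boundedness assumption is
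automatic. The proof also shows their scope: under the stated hypotheses the
loss starts at $O(\epsilon)$ and stays there. A guarantee of arbitrary
accuracy for every fixed $f\in\mathcal F$ would require a change of model or
algorithm, for instance one that lets training alter $\phi(0)$.

\end{document}
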